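\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}\par\nopagebreak\noindent}

\begin{document}
\title{False Hope from Perfect Narratives of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Eliaz and Spiegler, a narrative is a causal model that links a binary action to an independent binary consequence. We bound the belief distortion that a narrative of any length can generate, when its graph is perfect and the direct causes of each variable take at most $k$ joint values. Such narratives preserve marginals, which puts a ceiling on the perceived probability of success. With a free choice of auxiliary variables, the best narratives fall short of this ceiling by $\Theta(2^{-k})$ if the action and the good consequence are equally frequent, and by $\exp(-2^{k+o(k)})$ otherwise. The same rates govern the highest anticipatory utility that an equilibrium can deliver. They also show that replacing binary variables with $w$ causes each by a single causal chain can require variables with $2^{w}-O(1)$ values, however long the chain is.
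\end{abstract}

\section{Introduction}

A story about public policy can grow in two ways. The narrator can add episodes, as in
\[
\text{tariffs}\to\text{imports}\to\text{factory orders}\to\text{investment}\to\text{employment}.
\]
He can also let each episode depend on a finer description of the circumstances. In both cases, every link can be supported by accurate data while the conclusion is false. This paper asks how false the conclusion can be when the story may be arbitrarily long, but each step distinguishes only a limited number of circumstances.

We work in the model of Eliaz and Spiegler (2018), henceforth ES.\footnote{All statements attributed to ES refer to the November 2018 preprint, and not to the revised version published in 2020.} An action $a=1$ has frequency $\alpha$. A good consequence $y=1$ has frequency $\mu$ and is independent of the action. The public fits a directed acyclic graph (DAG) to data on $a$, $y$ and some auxiliary variables, and it adopts the most hopeful narrative on offer. ES concentrate on \emph{perfect} DAGs, which do not misrepresent the status quo. The perceived probability of $y=1$ given $a=1$ is then at most $\min\{1,\mu/\alpha\}$.

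ES solve the case of one binary auxiliary variable. For longer narratives, their Proposition 2 asserts that every perfect narrative can be replaced by a chain of binary variables. They conjecture that such chains prevail in equilibrium, and they ask what beliefs long narratives induce.

We show that the answer depends on a narrative's \emph{width}: the largest number of joint values that the direct causes of one variable can take. Let $\Gamma_k$ be the distance between the ceiling $\min\{1,\mu/\alpha\}$ and the supremum of the beliefs generated by perfect narratives of width at most $k$. The supremum ranges over all lengths and all finite-valued auxiliary variables. Our main result is that for fixed $\alpha$ and $\mu$,
\[
\Gamma_k=\Theta(2^{-k})\quad\text{if }\alpha=\mu,\qquad\qquad
\Gamma_k=\exp\bigl(-2^{\,k+o(k)}\bigr)\quad\text{if }\alpha\neq\mu .
\]

Thus, no amount of length takes a narrative of bounded width to the ceiling. Yet the protection that this gives the public disappears very quickly. Suppose that all variables are binary and $\alpha=\mu=\frac12$, so that the true probability of success is $\frac12$. With one cause per variable, the belief stays below $0.684$. With two causes it can approach $7/8$, with three $127/128$, and with four $1-2^{-15}$.

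The results also show how far the reduction to chains can be taken. With binary variables it fails, already for a four-node narrative. It can be restored by allowing more values per variable, and we determine the number needed up to an additive constant.

\head{Related literature}
The model of belief formation is due to Spiegler (2016). The closest work on its worst case is Eliaz, Spiegler and Weiss (2021). For Gaussian variables, they show that a long chain can generate a false correlation arbitrarily close to one. For chains of binary variables that all have uniform marginals, their bound tends to $1/e$ when the true correlation is zero. We allow any number of values, arbitrary marginals and arbitrary perfect DAGs. Like them and ES, we begin with a junction-tree reduction.

Our construction is a counter-current heat exchanger. Czartowski et al.\ (2023) and Fritz and Rivera (2025) use this device to approximate a swap by repeated averaging. With $N$ full and $N$ empty tanks, the latter show that the optimal error is of order $N^{-1/2}$. Their tanks are fixed. Ours can be cut anew at every step, and only the number in simultaneous use is bounded. This allows a recursive schedule in the spirit of Bennett (1989), in which $k$ tanks do the work of $2^{k-2}$ stages. The sum in Proposition \ref{p:con} is familiar from the cascade formula of Kremser (1930).

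Our lower bounds are quantitative relatives of a theorem of Sonin (1987): a bounded martingale with boundedly many values at each date has a moving barrier that it crosses finitely often in expectation. Sonin (2008) surveys this theory and its interpretation in terms of liquids in vessels. Gordon and Sonin (2009) show that a fixed barrier need not exist. We do not use these results, and we have not found the two rates above in that literature.

\section{The Model}

There are finitely many variables $x_1,\dots,x_n$, each with finitely many values. The action $a=x_1$ and the consequence $y=x_n$ are binary. The objective distribution $p$ has full support. Unless we say otherwise, $a$ and $y$ are independent, with $p(a=1)=\alpha$ and $p(y=1)=\mu$. ES take all variables to be binary, and our results cover that case too.

\head{Narratives and their width}
A \emph{narrative} is a pair $(p,R)$, where $R$ is a DAG over the variables with no directed path from $y$ to $a$. Let $R(i)$ be the set of parents of node $i$. The narrative induces the belief
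\[
p_R(x)=\prod_i p(x_i\mid x_{R(i)}).
\]
It is \emph{perfect} if any two parents of the same node are linked. It is \emph{linear} if $R$ is a single chain from $a$ to $y$.

\begin{definition}
The width of a narrative is the largest number of values that $x_{R(i)}$ can take, over all nodes $i$.
\end{definition}

A linear narrative with $k$-valued variables has width at most $k$. A narrative with binary variables and at most $w$ parents per node has width at most $2^w$.

We use two standard facts about perfect DAGs (Cowell et al.\ (1999), Spiegler (2017)). First, $p_R$ and $p$ have the same marginal on every clique. Second, the maximal cliques can be arranged in a tree such that, under $p_R$, the variables on the two sides of any edge are independent conditional on the intersection of that edge's two cliques.

The first fact implies $p_R(y=1\mid a=1)\le\min\{1,\mu/\alpha\}$. For $k\ge2$, define
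\[
H_k(\alpha,\mu)=\sup p_R(y=1\mid a=1),\qquad \Gamma_k=\min\{1,\mu/\alpha\}-H_k(\alpha,\mu),
\]
where the supremum is over all $n$ and all perfect narratives of width at most $k$.

Our constructions lack full support, but this is harmless. Mix $p$ with a small weight on a full-support distribution that has the same marginal over $(a,y)$. As this weight vanishes, so does the subjective probability of every $x$ with $p(x_i,x_{R(i)})=0$ for some $i$, by the first fact. For every other $x$, each factor of $p_R(x)$ converges.

\begin{lemma}\label{l:chain}
For every perfect narrative of width at most $k$, where $k\ge 2$, there are functions $z_0=a,z_1,\dots,z_T=y$ of $x$, each with at most $k$ values, such that $(z_t)$ is a Markov chain under $p_R$, and each pair $(z_t,z_{t+1})$ has the same distribution under $p_R$ and $p$.
\end{lemma}

\begin{proof}
Follow the tree from a clique that contains $a$ to a clique that contains $y$. Let $z_1,\dots,z_{T-1}$ list the variables in the successive intersections. The two facts give the Markov property and the pairwise distributions. It remains to count values. In a topological order, a maximal clique consists of its last node and that node's parents. Two distinct maximal cliques therefore have different last nodes. Their intersection excludes the later of these nodes, so it lies in that node's parent set.
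\end{proof}

Hence $H_k$ is also the supremum over linear narratives with $k$-valued variables.

\head{Equilibrium}
A specification of the ES model consists of a finite set $Q$ of distributions of the auxiliary variables conditional on $(a,y)$, a finite set $\mathcal R$ of DAGs, an ideal policy $d^*$, and a symmetric convex cost $C$ with $C(0)=C'(0)=0$. A policy $d\in[\underline d,1-\underline d]$ is a proposed frequency of $a=1$, where $\underline d>0$ is small. Given $\alpha$, a narrative-policy pair yields the anticipatory utility
\[
U=d\cdot p_R(y=1\mid a=1)+(1-d)\cdot p_R(y=1\mid a=0)-C(d-d^*).
\]
An \emph{equilibrium} is a frequency $\alpha$ and a distribution over the pairs that maximize $U$ given $\alpha$, such that the average policy is $\alpha$.

\section{An Example: Two Causes versus One}

Let $\alpha=\mu=\frac12$, $x_2=\min\{a,y\}$ and $x_3=\max\{a,y\}$. Consider the perfect DAG
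\[
a\to x_2,\quad a\to x_3,\quad x_2\to x_3,\quad x_2\to y,\quad x_3\to y .
\]
Given $a=1$, the pair $(x_2,x_3)$ is equally likely to be $(1,1)$ or $(0,1)$. The first value predicts $y=1$ with certainty, and the second predicts it with probability $\frac12$. So $p_R(y=1\mid a=1)=\frac34$.

\begin{claim}\label{c:bin}
Let $\alpha=\mu=\frac12$. Every linear narrative with binary variables, whatever its length and marginals, satisfies $p_R(y=1\mid a=1)\le\frac12(1+e^{-1})<0.684$.
\end{claim}

\begin{proof}
Take binary variables $z,z'$ with means $s,s'$, and let $u=p(\max\{z,z'\}=1)<1$. Since $ss'\ge u\cdot p(z=z'=1)$, their covariance is at most $ss'(1-u)/u$. The function $\Lambda(s)=\ln\frac{s}{1-s}$ has slope at least $4$. Therefore,
\[
\operatorname{corr}(z,z')\le e^{-[2\Lambda(u)-\Lambda(s)-\Lambda(s')]/2}\le e^{-2(2u-s-s')}=e^{-2p(z\ne z')}.
\]
Under $p_R$, the correlation of $a$ and $y$ is the product of the correlations along the chain. If it is positive, relabel the intermediate variables so that all the factors are positive. The product is then at most $e^{-2p(a\neq y)}=e^{-1}$. Finally, $p_R(y=1\mid a=1)$ is the average of this correlation and $1$.
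\end{proof}

The uniform chains of Eliaz, Spiegler and Weiss (2021) approach this bound. The example has two further implications.

\head{Binary chains lose generality}
The four-node narrative beats every binary chain, which contradicts Proposition 2 of ES. The last step of their proof pools all but one of the values of each intermediate variable. Pooling generally changes the belief.

\head{Linear narratives need not prevail}
Let $\mu=d^*=\frac12$ and $n\ge4$, and admit all perfect DAGs over binary variables. Let $Q$ be closed under relabeling the action, and let it contain a close approximation of the example. By symmetry there is an equilibrium with $\alpha=\frac12$. There, $U=\frac12+(d-\frac12)\rho-C(d-\frac12)$, where $\rho$ is the perceived correlation of $a$ and $y$. Only narratives that maximize $|\rho|$ prevail, and none of them is linear.

\section{Analysis}

\begin{theorem}\label{t:main}
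Fix $\alpha,\mu\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\alpha=\mu$, then $10^{-4}(1-\mu)2^{-k}\le\Gamma_k\le4(1-\mu)2^{-k}$ for every $k\ge2$.
\item[(ii)] If $\alpha\ne\mu$, then $\Gamma_k>0$ for every $k\ge2$, and $\log_2\ln(1/\Gamma_k)=k+o(k)$ as $k\to\infty$.
\end{enumerate}
For $k=2^w$, the same conclusions hold if we admit only perfect narratives with binary variables and at most $w$ parents per node.
\end{theorem}

The theorem combines one construction and two lower bounds, all proved in the Appendix.

\subsection{Relay Narratives}

Let $\lambda=\mu(1-\alpha)/[\alpha(1-\mu)]$.

\begin{proposition}\label{p:con}
For every $k\ge2$ and $\eta>0$, there is a linear narrative with $k$-valued variables such that
\[
p_R(y=0\mid a=1)\le\frac{1-\mu}{1+\lambda+\dots+\lambda^{2^{k-2}-1}}+\eta .
\]
If $k=2^w$, the bound is also attained by a perfect narrative with binary variables and at most $w$ parents per node.
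\end{proposition}

Think of the values of a variable as tanks that hold historical episodes. A tank's \emph{temperature} is the subjective probability of $a=1$ given that value. A chain forgets where episodes came from, so episodes that share a tank share its temperature. The narrator starts with a hot tank $\{a=1\}$ and a cold tank $\{a=0\}$. He must swap the events $\{a=1,y=0\}$ and $\{a=0,y=1\}$ while leaking as little heat as possible.

A spare tank can serve as a lukewarm relay. One swap is then replaced by two swaps across smaller temperature differences. The two are performed at different times, so both can use \emph{all} the remaining spare tanks. Each additional value therefore doubles the number of stages.

\subsection{Lower Bounds}

The next two results hold for every full-support $p$, whether or not $a$ and $y$ are independent.

\begin{proposition}\label{p:lin}
Every perfect narrative of width at most $k$, where $k\ge2$, satisfies
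\[
p_R(y\ne a)\ge10^{-4}\,2^{-k}\,p(y\neq a).
\]
\end{proposition}

Thus, a narrative can understate the frequency of exceptions to the rule ``$y=a$'' by a factor of order $2^k$ at most. When $\alpha\ne\mu$, correct marginals already force many exceptions of one type, and the narrator tries to hide those of the other type. This calls for a bound on a much smaller scale.

\begin{proposition}\label{p:log}
For every $\varepsilon>0$ there is a constant $M_\varepsilon$ such that every perfect narrative of width at most $k$, where $k\ge2$, satisfies
\[
p_R(a\mid y)\ge\exp\Bigl(-e^{M_\varepsilon/p(a,y)}\,(2+\varepsilon)^k\Bigr)\qquad\text{for all values of }a\text{ and }y .
\]
\end{proposition}

Both proofs reverse the construction. A tank that stays in place splits the range of temperatures in two, which uses up one value and gains at most a factor of two. The difficulty is that the narrator may keep dismantling this tank and rebuilding it elsewhere. In Proposition \ref{p:lin}, we charge the rebuilding to the leaked heat. In Proposition \ref{p:log}, this charge is too small to suffice. There we show that rebuilding a tank unbalances the flows on its two sides, so that one side must operate wastefully.

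\begin{proof}[Proof of Theorem \ref{t:main}]
If $\alpha=\mu$, then $\lambda=1$ and $p(y\ne a)=2\mu(1-\mu)$. Correct marginals give $p_R(y\neq a)=2\mu\,p_R(y=0\mid a=1)$. Part (i) follows from Propositions \ref{p:con} and \ref{p:lin}.

Let $N=2^{k-2}$. If $\alpha<\mu$, then $\lambda>1$, and Proposition \ref{p:con} gives $\Gamma_k\le\lambda^{1-N}$. The distance of a narrative from the ceiling is $(1-\mu)\,p_R(a=1\mid y=0)/\alpha$. If $\alpha>\mu$, then $\lambda<1$ and $(1-\mu)(1-\lambda)=1-\mu/\alpha$, so Proposition \ref{p:con} gives $\Gamma_k\le\lambda^N/(1-\lambda^N)$. The distance from the ceiling is now $\mu\,p_R(a=0\mid y=1)/\alpha$. In both cases, Proposition \ref{p:log} bounds the distance from below, and $\varepsilon$ is arbitrary. The statement about binary variables follows from the second part of Proposition \ref{p:con}.
\end{proof}

\subsection{The Cost of Linearity}

\begin{proposition}
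Consider perfect narratives with binary variables and at most $w$ parents per node. The belief $p_R(y\mid a)$ of each of them can be approximated arbitrarily well by a linear narrative with $2^w$-valued variables. If $\alpha=\mu$ and $w\ge5$, one of these beliefs cannot be approximated by linear narratives of any length whose variables take at most $2^w-16$ values.
\end{proposition}

\begin{proof}
The first statement is Lemma \ref{l:chain}. The approximation is needed only to restore full support. The second follows from Theorem \ref{t:main}(i), because $10^{-4}\cdot2^{16}>4$.
\end{proof}

\subsection{Hope in Equilibrium}

So far $\alpha$ has been fixed. We now let it be determined in equilibrium.

\begin{proposition}
Fix $\mu$ and $k\ge 2$. Consider all specifications in which every feasible narrative is perfect and has width at most $k$. The supremum of equilibrium anticipatory utility over these specifications is $H_k(\frac12,\mu)$. It falls short of $\min\{1,2\mu\}$ by $\Theta(2^{-k})$ if $\mu=\frac12$, and by $\exp(-2^{k+o(k)})$ otherwise.
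\end{proposition}

\begin{proof}
First, $H_k$ is weakly decreasing in $\alpha$. To see this, let $\alpha'<\alpha$, and let $a'$ be the product of $a$ and an independent coin with mean $\alpha'/\alpha$. Adding the link $a'\to a$ to a linear narrative yields one for $(a',y)$, in which $a'=1$ induces the belief that $a=1$ did.

Take an equilibrium. After relabeling the action, $\alpha\ge\frac12$. Some prevailing pair has $d\ge\alpha$. Its utility before costs is affine in $d$. It equals $\mu$ at $d=\alpha$ and $p_R(y=1\mid a=1)$ at $d=1$. Hence $U\le H_k(\alpha,\mu)\le H_k(\frac12,\mu)$.

Conversely, take a nearly optimal linear narrative for $\alpha=\frac12$. Let $\mathcal R$ consist of its DAG. Let $Q$ consist of its conditional distribution and the mirror image obtained by relabeling $a$. Set $d^*=\frac12$. At $\alpha=\frac12$, an equal mixture of an optimal pair and its mirror image is an equilibrium. As $C$ and $\underline d$ vanish, its utility approaches at least the chosen narrative's $p_R(y=1\mid a=1)$. The rates follow from Theorem \ref{t:main}.
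\end{proof}

\section{Conclusion}

Among perfect narratives, length cannot substitute for width. Each width imposes a limit on false hope that holds for stories of every length. This limit approaches the ceiling exponentially fast in the width when $\alpha=\mu$, and doubly exponentially fast otherwise.

Three technical questions remain. The constants in Theorem \ref{t:main}(i) are far apart, and we do not know whether $2^k\Gamma_k$ converges. In Theorem \ref{t:main}(ii), we do not know whether $o(k)$ can be replaced by $O(1)$. Finally, our constructions are very long, and we have not determined how many variables are needed to come close to $H_k$.

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{p:con}}

Let the probability space carry $(a,y)$ and an independent uniform random variable. We describe each variable in the chain as a partition of this space into $k$ numbered cells, some of which may be empty. The \emph{heat} of the cell $\{z_t=c\}$ is $p_R(a=1,z_t=c)$. Its \emph{temperature} is its heat divided by its probability, and lies in $[0,1]$.

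A \emph{move} creates the next variable by transferring a subset of one cell to another cell. By the factorization formula, the heat that it transfers is the subset's probability times the temperature of the cell it leaves. Define
\[
A_0=1,\quad A_0'=\lambda,\quad A_{j+1}=\frac{A_j^2}{A_j+A_j'},\quad A_{j+1}'=\frac{(A_j')^2}{A_j+A_j'} .
\]
Then $A_j'/A_j=\lambda^{2^j}$, and so $1/A_j=\prod_{i<j}(1+\lambda^{2^i})=\sum_{i<2^j}\lambda^i$.

\head{Step 1: An exchange with $j$ spare cells}
We claim that for every $j\ge0$ and $\eta>0$ there is $\delta>0$ with the following property. Let $F,F'$ be cells with temperatures $f,f'$, and let $j$ other cells be empty. Let $S\subset F$ and $S'\subset F'$ have probabilities $s$ and $\lambda s$, where $0<s\le\delta\min\{p(F),p(F')\}$. Then finitely many moves among these $j+2$ cells exchange $S$ and $S'$, return every other point to its cell, and transfer from $F$ to $F'$ a net amount of heat within $\eta s$ of
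\[
s\,(A_jf-A_j'f').
\]

For $j=0$, move $S$ and then $S'$. The first move changes $f'$ by at most $\delta$, so the error is at most $\lambda\delta s$.

Assume the claim for $j$, and suppose that $j+1$ cells are empty. Fix a small $\eta'>0$ and let $\delta\le\eta'$. Below, the constants in $O(\cdot)$ depend only on $j$ and $\lambda$. Move a subset of $F\setminus S$ with probability $\eta's$ into an empty cell $G$, the relay. Cut $S$ and $S'$ into $N$ equally likely pieces, $S_1,\dots,S_N$ and $S_1',\dots,S_N'$. Choose $S_0'\subset G$ with probability $\lambda s/N$. For $i=1,\dots,N$, use the $j$ remaining empty cells to perform two exchanges, each with tolerance $\eta'$:
\begin{enumerate}
\item[(a)] exchange $S_i\subset F$ with $S_{i-1}'\subset G$;
\item[(b)] exchange $S_i\subset G$ with $S_i'\subset F'$.
\end{enumerate}
Finally, empty $G$ into $F$. Every point is now in its required cell.

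For large $N$, the probability of $G$ between exchanges lies in $[\eta's/2,2\eta's]$, and the inductive hypothesis applies to all the exchanges. Each exchange changes the heat and the probability of a cell by $O(s/N)$. Therefore, between exchanges, the temperatures of $F$ and $F'$ stay within $O(\delta)$ of $f$ and $f'$. A single exchange changes the temperature of $G$ by $O(1/(\eta'N))$, which is $O(\eta')$ for large $N$.

Let $g$ be the average temperature of $G$ at the beginning of the $N$ rounds. The total amounts of heat transferred in the exchanges (a) and (b) are
\[
q_a=s(A_jf-A_j'g)+O(\eta's),\qquad q_b=s(A_jg-A_j'f')+O(\eta's).
\]
The relay holds at most $2\eta's$ units of heat, so $q_a-q_b=O(\eta's)$. The unknown $g$ cancels from $A_jq_a+A_j'q_b$, which gives
\[
q_b=s(A_{j+1}f-A_{j+1}'f')+O(\eta's).
\]
The cell $F'$ gains exactly $q_b$. Taking $\eta'$ small completes the induction.

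\head{Step 2: The chain}
Start with $F=\{a=1\}$, $F'=\{a=0\}$ and $k-2$ empty cells. The events $\{a=1,y=0\}$ and $\{a=0,y=1\}$ have probabilities $s=\alpha(1-\mu)$ and $\lambda s$. Cut both into the same large number of equally likely pieces, and exchange one pair of pieces at a time. Step 1 applies, because between exchanges $F$ contains $\{a=y=1\}$ and $F'$ contains $\{a=y=0\}$.

At the end, $F'=\{y=0\}$. This cell began with no heat and gained at most $s(A_{k-2}+\eta)$. Hence $p_R(a=1,y=0)\le\alpha(1-\mu)(A_{k-2}+\eta)$, as required.

\head{Step 3: Binary variables}
Let $k=2^w$. Number the cells by the values of a \emph{register} of $w$ binary variables. The first register consists of $a$ and $w-1$ constants, each of which has all the earlier variables as parents. Every later variable has the current register as its parent set, and then replaces one member of the register. The last variable is $y$, whose parents are the last register. Every register is a clique, so the DAG is perfect. Under $p_R$, the registers form a Markov chain with the objective transition probabilities.

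A new variable can copy the member it replaces, except on a chosen event where it takes the opposite value. This implements any move between two cells whose numbers differ in one bit. It can also interchange the numbers of two such cells. These interchanges generate all permutations of the numbers, so every move can be implemented. \qed

\subsection*{Preliminaries for the lower bounds}

Take the chain $z_0,\dots,z_T$ of Lemma \ref{l:chain}, and call $t$ a \emph{date}. Let $f_t=p_R(a=1\mid z_t)$. From now on, $f_t$ is regarded as a random variable under the \emph{objective} distribution $p$, and $\E$ is the objective expectation. Thus $f_0=a$, each $f_t$ takes at most $k$ values, and Lemma \ref{l:chain} gives
\[
f_{t+1}=\E[f_t\mid z_{t+1}].
\]
The process $(f_t)$ need not be a martingale under $p$ in either direction of time, so Doob's crossing inequality does not apply.

For $s\le t$, define
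\[
G_t(\theta)=\E(\theta-f_t)_+,\qquad\Delta_{s,t}=G_s-G_t .
\]
The function $\Delta$ is additive over consecutive periods. Since $G_{t+1}(\theta)=\E[(\theta-f_t)\mathbf 1\{f_{t+1}\le\theta\}]$, we have
\begin{equation}\label{e:jump}
\Delta_{t,t+1}(\theta)\ge\E\bigl[(f_t-\theta)\mathbf 1\{f_{t+1}\le\theta<f_t\}\bigr]\ge0 .
\end{equation}

\head{Empty intervals}
An interval is \emph{empty} at date $t$ if $f_t$ takes no value in it. Otherwise it is \emph{occupied}. Suppose that $(u,v)$ is empty at date $s\le t$. On $[u,v]$, the function $G_s$ is then affine and $G_t$ is convex, so $\Delta_{s,t}$ is concave. Moreover, $G_s\ge G_t$ at both endpoints, so $G_s$ lies above the chord of $G_t$. Computing this chord gives, for $\theta\in[u,v]$,
\begin{equation}\label{e:empty}
\Delta_{s,t}(\theta)\ge\E\left[\frac{(\min\{\theta,f_t\}-u)(v-\max\{\theta,f_t\})}{v-u}\,\mathbf 1\{u<f_t<v\}\right].
\end{equation}

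\head{Phases}
Fix a period $[s,t]$ and a finite family of intervals, called \emph{windows}. Let $t_0=s$. Given $t_{r-1}$, let $t_r$ be the first date $\tau\in(t_{r-1},t)$ such that every window has been empty at some date in $(t_{r-1},\tau]$. We call such a date a \emph{reset}. When there is no further reset, we stop. The resets are not random, and they cut $[s,t]$ into \emph{phases} with two properties.
\begin{enumerate}
\item[(P1)] In each phase, some window is occupied at all dates strictly inside the phase.
\item[(P2)] For each reset $t_r$, each window is empty at some date in $(t_{r-1},t_r]$.
\end{enumerate}

\subsection*{Proof of Proposition \ref{p:lin}}

A \emph{crossing} of $I=(u,v)$ is a pair of dates $\sigma<\tau$ such that $f_\sigma\ge v$, $f_\tau\le u$, and $f$ lies in $I$ at all dates in between. Let $N(I;s,t)$ be the expected number of crossings within $[s,t]$. Let $D(I;s,t)=\int_I\Delta_{s,t}(\theta)\,d\theta$.

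\begin{lemma}\label{l:cross}
There are constants $c_j<9700\cdot2^j$ such that the following holds. If $f$ takes at most $j$ values in $I$ at each date strictly between $s$ and $t$, then
\[
|I|^2N(I;s,t)\le c_j\,D(I;s,t).
\]
\end{lemma}

\begin{proof}
If $j=0$, every crossing is a single step. Integrating (\ref{e:jump}) over $I$ gives the result with $c_0=2$.

Let $j\ge1$ and write $D=D(I;s,t)$. Take an integer $m\ge5$, and let $h=|I|/m$ and $\omega_i=u+ih$. Form phases using the windows $(\omega_i-h,\omega_i+h)$, $i=1,\dots,m-1$. Let $I'=(u+h,v-h)$. Each crossing of $I$ contains a crossing of $I'$. Either the latter lies within one phase, or $f$ is in $I'$ at a reset strictly between its two dates. Thus $N(I;s,t)$ is at most the sum of $N(I';\cdot)$ over the phases, plus $\sum_rp(f_{t_r}\in I')$.

Consider a phase, and remove from $I'$ the closure of the window given by (P1). This leaves two intervals, one of which may have length zero, with lengths $\ell_1+\ell_2\ge(m-4)h$. Each contains at most $j-1$ values at dates inside the phase. A crossing of $I'$ crosses both, and $\ell_1^2+\ell_2^2\ge(m-4)^2h^2/2$. By induction, the phases together contribute at most $2c_{j-1}D/[(m-4)h]^2$.

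Now consider a reset $t_r$. By (P2), we can integrate (\ref{e:empty}) over the $i$th window. This shows that the integral of $\Delta_{t_{r-1},t_r}$ over that window is at least $\frac12\E\bigl(h^2-(f_{t_r}-\omega_i)^2\bigr)_+$. For $f\in I'$ we have $\sum_i(h^2-(f-\omega_i)^2)_+\ge h^2$, and each point lies in at most two windows. Summing over $i$ and $r$ gives $\sum_rp(f_{t_r}\in I')\le4D/h^2$.

Let $\gamma=(2c_{j-1})^{1/3}$ and choose $m=\lceil\gamma\rceil+4$. Then
\[
|I|^2N(I;s,t)\le\Bigl(\frac{\gamma^3m^2}{(m-4)^2}+4m^2\Bigr)D\le(\gamma+5)^3D .
\]
So we may define $c_j^{1/3}=2^{1/3}c_{j-1}^{1/3}+5$. This gives $c_j^{1/3}+20\le2^{1/3}(c_{j-1}^{1/3}+20)$, and hence $c_j\le(20+2^{1/3})^32^j<9700\cdot2^j$.
\end{proof}

Let $\kappa=p_R(y\ne a)$. Since $f_0$ is binary and $\E f_0=\E f_T$,
\[
\int_0^1\Delta_{0,T}(\theta)\,d\theta=\tfrac12\E[f_T(1-f_T)]\le\kappa/2 .
\]
The inequality bounds $f_T(1-f_T)$ by $f_T$ when $y=0$, and by $1-f_T$ when $y=1$.

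Let $X=p(a=1,y=0)$ and $u=p_R(a=1\mid y=0)$. On the event $\{a=1,y=0\}$, the process goes from $1$ to $u$. Lemma \ref{l:cross} therefore gives $X(1-u)^2\le c_k\kappa/2$. Since $Xu\le p(y=0)u=p_R(a=1,y=0)$, it follows that
\[
p(a=1,y=0)\le2p_R(a=1,y=0)+c_k\kappa/2 .
\]
Relabel both $a$ and $y$, and add the two inequalities. This yields $p(y\ne a)\le(2+c_k)\kappa\le10^42^k\kappa$. \qed

\subsection*{Proof of Proposition \ref{p:log}}

By relabeling, it suffices to treat the event $\cE=\{a=1,y=0\}$. We work with $\xi_t=\ln f_t$. In this proof, intervals are bounded, open on the left and closed on the right, and ``empty'' refers to the values of $\xi_t$.

A \emph{rectangle} $(I;s,t)$ consists of an interval $I\subset(-\infty,0]$ of length $\ell$ and a period $[s,t]$. It has \emph{load at most $j$} if $\xi$ takes at most $j$ values in $I$ at each date strictly between $s$ and $t$. Define
\begin{align*}
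S&=\int_I\bigl[p(\cE,\xi_t\le\xi)-p(\cE,\xi_s\le\xi)\bigr]d\xi,\\
D&=\int_I\Delta_{s,t}(e^\xi)\,e^{-\xi}\,d\xi,\\
B&=\ell\,\bigl[p(\cE,\xi_s\in I)+p(\cE,\xi_t\in I)\bigr].
\end{align*}
Thus $S$ is the net downward movement of $\cE$ inside the rectangle, $D\ge0$ is its cost, and $B\ge0$ is a boundary term. Both $S$ and $D$ are additive when the interval or the period is cut. The integrand of $S$ varies by at most $B/\ell$ over $I$. Consequently, a subinterval of length $\pi\ell$, taken over the same period, satisfies
\begin{equation}\label{e:unif}
|S(\text{subinterval})-\pi S|\le\pi B .
\end{equation}

Fix $\varepsilon\in(0,\frac14)$ and let $\beta=\ln2+\varepsilon$. Choose an integer $m\ge10$ so large that $4(\ln m)/m\le\varepsilon/4$, and
\begin{equation}\label{e:ent}
\ln(1-4/m)+\sum_{i=0}^2\pi_i\ln\pi_i+\beta(1-\pi_0)\ge\varepsilon/2
\end{equation}
for every probability vector $(\pi_0,\pi_1,\pi_2)$ with $\pi_0\le5/(m-4)$. This is possible because the entropy of a distribution on two points is at most $\ln2$. Set
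\[
K=m\ln m,\qquad\delta=\frac{\varepsilon}{16Km^2},\qquad M=\frac{8K}{\delta^2},\qquad h_0=\max\{3,\ln(8/\delta)\},
\]
\[
\chi(\ell,j)=\Bigl(\ln\frac{\ell}{mh_0}-\beta j\Bigr)_+ .
\]

\begin{lemma}\label{l:main}
Every rectangle with length $\ell$ and load at most $j$ satisfies
\begin{equation}\label{e:main}
\chi(\ell,j)\,S\le MD+KB .
\end{equation}
\end{lemma}

The lemma implies the proposition. Write $p_R(a=1\mid y=0)=e^{-L}$, and take the rectangle with $I=(-L,-L/2]$ and period $[0,T]$. On $\cE$ we have $\xi_0=0$ and $\xi_T=-L$. Hence $S=p(\cE)L/2$ and $B=0$. Also $D\le L/2$, because $\Delta_{0,T}(\theta)\le G_0(\theta)\le\theta$. So $\chi(L/2,k)\le M/p(\cE)$, which means that
\[
L\le2mh_0\,e^{M/p(\cE)}(2e^\varepsilon)^k .
\]
Since $p(\cE)\le1$ and $\varepsilon$ is arbitrary, this is the required bound.

\begin{proof}[Proof of Lemma \ref{l:main}]
The inequality is trivial when $\ell\le mh_0$. We argue by induction on length, and assume it for all loads and all lengths up to $(1-4/m)\ell$. Write $\chi=\chi(\ell,j)$, and suppose that (\ref{e:main}) fails. Then
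\begin{equation}\label{e:fail}
\chi>0,\qquad S>0,\qquad D<\chi S/M .
\end{equation}

\head{Step 1: The case $j=0$}
Let $d_\tau$ be the length of $I\cap[\xi_{\tau+1},\xi_\tau)$, for $s\le\tau<t$. Then $S\le\sum_\tau\E[\mathbf 1_\cE d_\tau]$. By (\ref{e:jump}) and $e^r-1\ge r$, we also have $D\ge\frac12\sum_\tau\E[d_\tau^2]$.

Recall that $\chi\le\ln\ell$. If $d_\tau=\ell$, then $\chi d_\tau\le d_\tau^2$. If $0<d_\tau<\ell$, then $\chi d_\tau\le(d_\tau^2+\chi^2)/2\le(d_\tau^2+\ell)/2$. A step of the second kind begins or ends in $I$, which can happen only at date $s$ or date $t$. Thus $\chi S\le2D+B$, a contradiction.

\head{Step 2: Blocks and resets}
Let $j\ge1$. Cut $I$ into blocks $I_1,\dots,I_m$, in increasing order, each of length $h=\ell/m>h_0$. Form phases using the windows $I_{i-2}\cup\dots\cup I_{i+2}$, $i=3,\dots,m-2$. Let $I'=I_3\cup\dots\cup I_{m-2}$, and define
\[
Y=\ell\sum_{\text{resets }t_r}p(\cE,\xi_{t_r}\in I').
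\]
We obtain a contradiction first when $Y$ is small, and then when it is large.

\head{Step 3: The case $Y\le\varepsilon S/(16K)$}
Consider the rectangle $P$ formed by $I'$ and one phase. The window given by (P1) cuts $I'$ into at most three pieces. Let $\pi_0\le5/(m-4)$ be the fraction of $I'$ inside the window, and let $\pi_1,\pi_2$ be the fractions on its two sides. During the phase, the middle piece has load at most $j$ and the outer pieces have load at most $j-1$. Let $\chi_i$ be the corresponding values of $\chi(\cdot,\cdot)$, ignoring pieces of length zero.

Each piece contains a block, so $|\chi_i-\chi|\le\ln m$. By (\ref{e:ent}), $\sum_i\pi_i\chi_i\ge\chi+\varepsilon/2$. If $S_P\ge0$, then (\ref{e:unif}) gives
\[
\sum_i\chi_iS_i=S_P\sum_i\pi_i\chi_i+\sum_i(\chi_i-\chi)(S_i-\pi_iS_P)\ge(\chi+\varepsilon/2)S_P-B_P\ln m .
\]
Apply the inductive hypothesis to the pieces, whose boundary terms sum to at most $B_P$. We obtain
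\begin{equation}\label{e:phase}
(\chi+\varepsilon/2)S_P\le MD_P+(K+\ln m)B_P .
\end{equation}
This inequality is trivially true if $S_P<0$.

Next, apply the inductive hypothesis to the two strips $I_1\cup I_2$ and $I_{m-1}\cup I_m$, over the whole period $[s,t]$. Their coefficient is $\chi^\circ=\chi(2h,j)$, and $0\le\chi+\varepsilon/2-\chi^\circ\le\ln m$. By (\ref{e:unif}), their combined movement is at most $(4/m)(S+B)$.

Add the inequalities for the strips to (\ref{e:phase}), summed over all phases. The boundary terms of all these rectangles sum to at most $(1-4/m)B+2Y$. Therefore,
\[
(\chi+\varepsilon/2)S-\frac{4\ln m}{m}(S+B)\le MD+(K+\ln m)\bigl[(1-4/m)B+2Y\bigr].
\]
Since $(K+\ln m)(1-4/m)\le K-3\ln m$, this implies
\[
\chi S+\varepsilon S/4\le MD+KB+4KY .
\]
As $4KY\le\varepsilon S/4$, inequality (\ref{e:main}) holds, a contradiction.

\head{Step 4: The case $Y>\varepsilon S/(16K)$}
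Some block $I_i\subset I'$ satisfies
\begin{equation}\label{e:heavy}
h\sum_rp(\cE,\xi_{t_r}\in I_i)\ge Y/m^2>\delta S .
\end{equation}
By (P2), for each reset there is a date $\tau_r\in(t_{r-1},t_r]$ at which the window centered on $I_i$ is empty. Let $(u,v]$ be the image of this window under $\xi\mapsto e^\xi$. Write $S_r(J)$ and $D_r(J)$ for the movement and cost of the rectangle $(J;\tau_r,t_r)$. We derive three consequences of emptiness at $\tau_r$.

First, suppose that $\ln\theta\in I_{i-2}$ and $\xi_{t_r}\in I_{i-1}\cup I_i\cup I_{i+1}$. The integrand in (\ref{e:empty}) is then at least $(\theta-u)(1-e^{-h})$. Divide by $\theta$ and integrate with respect to $\ln\theta$ over $I_{i-2}$. Since $(h-1)(1-e^{-h})\ge h/2$ and the periods $[\tau_r,t_r]$ are disjoint,
\begin{equation}\label{e:mass}
h\sum_rp(\xi_{t_r}\in I_{i-1}\cup I_i\cup I_{i+1})\le2D .
\end{equation}
Together with (\ref{e:fail}) and (\ref{e:heavy}), this yields
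\begin{equation}\label{e:big}
\chi>MD/S>\delta M/2=4K/\delta .
\end{equation}

Second, for $\xi\in I_{i-1}$, the interval $(\xi,\xi+2h]$ contains $I_i$ and is empty at $\tau_r$. Comparing the integrand of $S$ at its two endpoints gives
\begin{equation}\label{e:S}
S_r(I_{i-1})\le S_r(I_{i+1})-h\,p(\cE,\xi_{t_r}\in I_i).
\end{equation}

Third, $\Delta=\Delta_{\tau_r,t_r}$ is concave and non-negative on $[u,v]$, so $\Delta(\theta)/(\theta-u)$ is weakly decreasing. For $\ln\theta\in I_{i-1}$ and $\theta'=e^{2h}\theta$, it follows that
\[
\frac{\Delta(\theta')}{\theta'}\le\frac{\Delta(\theta)}{\theta-u}\le\frac1{1-e^{-h}}\cdot\frac{\Delta(\theta)}{\theta}.
\]
By the choice of $h_0$, this gives
\begin{equation}\label{e:D}
D_r(I_{i+1})\le(1+\delta/4)\,D_r(I_{i-1}).
\end{equation}

By (\ref{e:big}), $\chi':=\chi-\ln m$ is positive, and so it equals $\chi(h,j)$. Apply the inductive hypothesis to the \emph{upper} block $I_{i+1}$ during $[\tau_r,t_r]$. By (\ref{e:S}) and (\ref{e:D}), this yields a stronger inequality for the \emph{lower} block:
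\begin{equation}\label{e:gain}
\begin{split}
\chi'S_r(I_{i-1})\le{}&(1+\delta/4)MD_r(I_{i-1})+Kh\,p(\cE,\xi_{t_r}\in I_{i+1})\\
&-\chi'h\,p(\cE,\xi_{t_r}\in I_i).
\end{split}
\end{equation}
(If $\tau_r=t_r$, every term is zero.)

Now partition the original rectangle. Use (\ref{e:gain}) for $I_{i-1}$ during the periods $[\tau_r,t_r]$. Use the inductive hypothesis for $I_{i-1}$ during the complementary periods, and for every other block during $[s,t]$. The boundary terms at dates $s$ and $t$ sum to at most $B$. Those at the dates $\tau_r$ vanish. Those at the resets, including the ones in (\ref{e:gain}), sum to at most $2D$ by (\ref{e:mass}). Adding up and using (\ref{e:heavy}),
\[
\chi'S\le(1+\delta/4)MD+KB+2KD-\chi'\delta S .
\]
By (\ref{e:fail}), each of $\delta MD/4$ and $2KD$ is at most $\delta\chi S/4$. Substituting $\chi'=\chi-\ln m$, we get
\[
\chi S\le MD+KB+\bigl[(1+\delta)\ln m-\delta\chi/2\bigr]S .
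\]
The bracket is negative by (\ref{e:big}). So (\ref{e:main}) holds, which is the final contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{} Bennett, C. H. (1989), ``Time/Space Trade-Offs for Reversible Computation,'' \emph{SIAM Journal on Computing} 18, 766--776.
\bibitem{} Cowell, R., A. P. Dawid, S. Lauritzen and D. Spiegelhalter (1999), \emph{Probabilistic Networks and Expert Systems}, Springer.
\bibitem{} Czartowski, J., A. de Oliveira Junior and K. Korzekwa (2023), ``Thermal Recall: Memory-Assisted Markovian Thermal Processes,'' \emph{PRX Quantum} 4, 040304.
\bibitem{} Eliaz, K. and R. Spiegler (2018), ``A Model of Competing Narratives,'' arXiv:1811.04232. Revised version in \emph{American Economic Review} 110 (2020), 3786--3816.
\bibitem{} Eliaz, K., R. Spiegler and Y. Weiss (2021), ``Cheating with Models,'' \emph{American Economic Review: Insights} 3, 417--434, with Online Appendix. Longer version: arXiv:1911.01251.
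\bibitem{} Fritz, T. and N. Rivera (2025), ``Dynamics from Iterated Averaging,'' arXiv:2508.21416.
\bibitem{} Gordon, A. and I. M. Sonin (2009), ``The Expected Number of Intersections of a Four Valued Bounded Martingale with Any Level May Be Infinite,'' in \emph{Optimality and Risk: Modern Trends in Mathematical Finance}, Springer.
\bibitem{} Kremser, A. (1930), ``Theoretical Analysis of Absorption Process,'' \emph{National Petroleum News} 22.
\bibitem{} Sonin, I. M. (1987), ``Theorem on Separation of Jets and Some Properties of Random Sequences,'' \emph{Stochastics} 21.
\bibitem{} Sonin, I. M. (2008), ``The Decomposition-Separation Theorem for Finite Nonhomogeneous Markov Chains and Related Problems,'' in \emph{Markov Processes and Related Topics}, IMS Collections 4.
\bibitem{} Spiegler, R. (2016), ``Bayesian Networks and Boundedly Rational Expectations,'' \emph{Quarterly Journal of Economics} 131, 1243--1290.
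\bibitem{} Spiegler, R. (2017), ``\,`Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics,'' \emph{Review of Economic Studies} 84, 1818--1841.
\end{thebibliography}
\end{document}
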